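# On the Binary Distributions for Which Cross-Validation of Kernel Estimators Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

We determine exactly when squared-error cross-validation finds an asymptotically optimal smoothing parameter for the kernel estimator of Aitchison and Aitken. The dimension and the cell probabilities may depend on the sample size $n$ in any way, and the smoothing parameter is unrestricted. Let $\chi^2$ be the chi-squared distance of the sampled distribution from uniformity. The risk at the cross-validated parameter is asymptotic to the minimum risk if and only if $n\chi^2\to\infty$. The same is true of the loss if and only if, in addition, the largest cell probability tends to zero. The relative excess risk is $O_p(\lambda^{-1/4}\log\lambda)$, where $\lambda=n\chi^2/(1+\chi^2)$, and the exponent cannot be improved. When $n\chi^2$ is bounded and the dimension diverges, the selected parameter has a universal limit law.

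*Key words and phrases:* binary data, cross-validation, high dimension, hypercontractivity, kernel estimator, sparseness.

## 1. INTRODUCTION

The estimator of Aitchison and Aitken [1] spreads each observation on $m$ binary variables over the $2^m$ cells, by an amount governed by a parameter $\theta\in[0,\frac12]$. Grund and Hall [6] studied it with $m$ increasing together with $n$. They showed that the cross-validation criterion can follow the squared error closely even when most cells are empty.

Their result concerns two models in which the probability of a cell is a quadratic function of its number of ones. It is confined to $\theta=o(m^{-1/3})$, and for fixed smoothness that range contains the optimum only if $n\ge2^{m-o(m^{2/3})}$. To argue that such models are typical, they arranged all distributions on concentric spheres about the uniform distribution, and divided each sphere into classes of equal risk.

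This picture suggests a question. Where in it does cross-validation work? There is no evident reason for the answer to be the same throughout a class of equal risk. Risk is quadratic in the cell probabilities, whereas the variance of the criterion involves cubic terms, which the class does not determine.

We show that the answer depends only on the radius $\alpha$ of the sphere: cross-validation asymptotically minimises risk if and only if $n2^m\alpha^2\to\infty$. No assumption is needed about smoothness, symmetry or the size of individual probabilities, and no relation between $m$ and $n$ is imposed.

Section 2 states this characterisation and the dimension-free inequality behind it. Section 3 gives the size of the inefficiency on both sides of the boundary. Section 4 returns to the equal-risk classes and shows that the general case cannot be reduced to symmetric models. The proofs are in the Appendix.

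Earlier theory for fixed $m$ includes that of Bowman *et al.* [4] and of Ouyang *et al.* [12], who found that uniformly distributed variables are exceptional. Hall and Titterington [8] treated sparse tables with linearly ordered cells. For a fixed, bounded density on Euclidean space, optimality of cross-validation is Stone's theorem [13]. Biroli and Mézard [2] studied Euclidean kernel estimators of diverging dimension, with nonrandom bandwidths.

The closest general result is the oracle inequality of Lerasle *et al.* [10, Theorem 3.1], for penalised criteria akin to cross-validation and a finite set $\mathcal K$ of kernels. If the cell frequency estimator is a candidate, its remainder in our setting is at least of order
$$n^{-1}(\max_i p_i)\max(1,2^m/n)\log^2|\mathcal K|.$$
For sparse data this can exceed the risk by an exponential factor. Our remainder is of order $n^{-1}\sum p_i^2$, over the whole continuum of $\theta$. The absence of any logarithm is what makes a necessary and sufficient condition possible.

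## 2. CONDITIONS FOR ASYMPTOTIC OPTIMALITY

### 2.1. Summary

Subsection 2.2 defines the estimator and the criterion. Subsection 2.3 gives the characterisation, followed by a finite-sample comparison of loss, risk and criterion.

### 2.2. Definition of Estimator and Criterion

Let $X_1,\dots,X_n$, $n\ge2$, be a random sample from a distribution $p$ on $\{0,1\}^m$. With $|\cdot|$ denoting the sum of absolute values of coordinates, the estimator is
$$\hat p_i=n^{-1}\sum_{j=1}^n\theta^{|X_j-i|}(1-\theta)^{m-|X_j-i|}.$$
Write $\hat p_{j,i}$ for the version computed without $X_j$, and put
$$SSE=\sum_i(\hat p_i-p_i)^2,\qquad MSSE=E(SSE),\qquad CV=\sum_i\hat p_i^2-\frac2n\sum_{j=1}^n\hat p_{j,X_j}.$$
Let $\hat\theta$ be any measurable minimiser of $CV$. All extrema are over $0\le\theta\le\frac12$, and $MSSE(\hat\theta)$ means the function $MSSE$ evaluated at $\hat\theta$. Define
$$q=\sum_ip_i^2,\qquad \chi^2=2^mq-1,\qquad \lambda=\frac{n\chi^2}{1+\chi^2}.$$

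We assume that $p$ is neither uniform nor concentrated on one cell, these being the two cases where $\min MSSE=0$. In asymptotic statements $n\to\infty$, while $m=m(n)\ge1$ and $p=p(n)$ are arbitrary. Thus $\lambda\to\infty$ is equivalent to $n\chi^2\to\infty$, and $q\to0$ is equivalent to $\max p_i\to0$.

### 2.3. Main Results

**THEOREM 2.1.**

(I) *$MSSE(\hat\theta)/\min MSSE\to1$ in probability if and only if $n\chi^2\to\infty$.*

(II) *$SSE(\hat\theta)/\min MSSE\to1$ in probability if and only if $n\chi^2\to\infty$ and $\max p_i\to0$.*

(III) *Suppose $\max p_i\to0$. Then $SSE(\hat\theta)/\min SSE\to1$ in probability if and only if $n\chi^2\to\infty$.*

Below, $C$ and $c$ denote positive absolute constants, not always the same. Put $N=nq^{-1}\min MSSE$.

**THEOREM 2.2.** *For all $m$, $n$ and $p$ there is a random variable $T$, not depending on $\theta$, such that for $0<\varepsilon\le1$,*
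$$P\left\{\sup_\theta\frac{|SSE-MSSE|+|CV-MSSE-T|}{MSSE}>\varepsilon\right\}\le\frac{C}{\varepsilon^4N}.\tag{2.1}$$
*Furthermore, if $\lambda\ge e$ then*
$$N+1\ge c\min\{q^{-1},\ \lambda(\log\lambda)^{-2}\}.\tag{2.2}$$

*Remark 2.1.* The chi-squared distance between the law of the whole sample and that of a uniform sample is $(1+\chi^2)^n-1$. Hence optimality in the sense of (I) fails only if, along a subsequence, no test can consistently distinguish $p$ from the uniform distribution, even with $p$ known.

*Remark 2.2.* Consider the models of [6] generated by a fixed nonnegative quadratic $a_0+a_1x+a_2x^2$, with $a_0,a_2>0$, smoothness parameter $0<\delta\le1$, and $m\to\infty$. Binomial moments give
$$\chi^2=\frac{a_1^2m\delta^2/4+a_2^2m(m-1)\delta^4/8}{(a_0+a_2m\delta^2/4)^2}\quad\text{and}\quad\chi^2=\frac{a_2^2\delta^4}{4m(a_0+a_2\delta^2/2)^2}$$
in the anisotropic and isotropic cases, respectively. In both, $\max p_i\to0$. So in the anisotropic model with $a_1\ne0$, cross-validation is optimal in all three senses exactly when $nm\delta^2\to\infty$. In the isotropic model the condition is $n\delta^4/m\to\infty$. For fixed $\delta$ these reduce to $n\to\infty$ and $n/m\to\infty$.

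*Remark 2.3.* Optimality is relative to the best kernel estimator, which for very sparse data may itself be poor. Our statements are in probability, and we make no claim about $E\{SSE(\hat\theta)\}$.

## 3. SIZE OF THE INEFFICIENCY

The convergence in Theorem 2.1(I) has a rate which does not involve the dimension.

**THEOREM 3.1.** *If $\lambda\to\infty$, then*
$$MSSE(\hat\theta)/\min MSSE=1+O_p(\lambda^{-1/4}\log\lambda).$$

The exponent is sharp. Call $p$ *exchangeable* if $p_i$ depends only on $|i|$.

**THEOREM 3.2.** *Let $n=2^m\to\infty$. There are exchangeable distributions with $\max p_i\to0$ and $\lambda\sim n/3$ for which*
$$\liminf P\{MSSE(\hat\theta)/\min MSSE\ge1+n^{-1/4}(\log_2n)^{-4}\}>0.$$
*For all large $m$ there are also exchangeable distributions for which $MSSE$ has two distinct global minimisers.*

Our last theorem describes the failure of cross-validation. Let $Z_1,Z_2,\dots$ be independent standard normal variables, and define
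$$G(s)=\sum_{k\ge1}\frac{Z_ks^k}{\sqrt{k!}},\qquad \hat s=\arg\min_{s\ge0}\{e^{s^2}-2\sqrt2\,G(s)\}.$$

**THEOREM 3.3.** *The minimiser $\hat s$ exists and is unique almost surely, and its distribution has unbounded support. If $m\to\infty$ and $n\chi^2\to\ell\in[0,\infty)$, then $n2^m\min MSSE\to\ell$ and, in distribution,*
$$m^{1/2}(1-2\hat\theta)\to\hat s,\qquad n2^mMSSE(\hat\theta)\to\ell+e^{\hat s^2}-1.$$

*Remark 3.1.* The law of $\hat s$ depends neither on $\ell$ nor on the relative sizes of $m$ and $n$. The failure takes place within $O(m^{-1/2})$ of $\theta=\frac12$, outside the range examined in [6].

## 4. DISCUSSION OF THE EQUAL-RISK CLASSES

The Euclidean distance $\alpha$ from $p$ to the uniform distribution satisfies $\chi^2=2^m\alpha^2$ and $q=\alpha^2+2^{-m}$. Thus, given $m$ and $n$, every condition in Theorem 2.1 is a condition on $\alpha$ alone.

The kernel matrix has $m+1$ eigenspaces, and an equal-risk class of [6] is obtained by fixing the length of the projection of $p$ on each. Theorem 4.1 of [6] asserts that each class contains an exchangeable distribution. However, the vector constructed in its proof need not be nonnegative, and the assertion fails for every $m\ge2$.

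To see this, code cells as $x\in\{-1,1\}^m$ and take $p(x)=2^{-m}(1+x_1)$. The only exchangeable vectors with total mass one and the same projection lengths are
$$2^{-m}\Bigl(1\pm m^{-1/2}\sum_jx_j\Bigr),$$
and both have negative entries. The set of exchangeable distributions is compact, so all distributions near $p$ also lack an exchangeable representative. These include distributions with every projection nonzero.

Conclusions about general distributions therefore need a direct proof. Theorem 2.1 shows that, for the success or failure of cross-validation, exchangeable models are nevertheless representative: mixtures of the uniform distribution with the point mass at $i=0$ already attain every possible radius.

## APPENDIX

Code cells as $x\in\{-1,1\}^m$, multiplied coordinatewise. Norms, inner products and convolutions refer to the uniform probability measure, and $\|\cdot\|$ is the $L^2$ norm. Put
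$$\rho=1-2\theta,\quad f=2^mp,\quad F=\|f\|^2=1+\chi^2=2^mq,$$
$$K_\rho(x)=\prod_j(1+\rho x_j),\qquad v(\rho)=\|K_\rho\|^2=(1+\rho^2)^m.$$
Write $K_\rho g=K_\rho*g=\sum_k\rho^k\Pi_kg$, where $\Pi_k$ projects on the span of products of $k$ distinct coordinates. Let $W_k=\|\Pi_kf\|^2$ and
$$b_\rho=K_\rho f-f,\qquad B(\rho)=\|b_\rho\|^2=\sum_{k\ge1}(1-\rho^k)^2W_k.$$
Note that $B(\rho^2)\le4B(\rho)$, and that the density $f*f$ of $X_1X_2$ is everywhere within $\chi^2$ of 1. In particular $f*f\le F$.

Let $\hat f$, $L$, $D$ and $Q$ be $2^m$ times $\hat p$, $SSE$, $MSSE$ and $CV$, regarded as functions of $\rho$. Then
$$D=B+n^{-1}(v-\|K_\rho f\|^2),\qquad L(0)=D(0)=\chi^2.\tag{A.1}$$
Let $\rho_*$ minimise $D$, and put $D_*=D(\rho_*)$ and $\hat\rho=1-2\hat\theta$. Thus $N=nD_*/F$.

Write $P_ng$ and $Pg$ for the sample and population means of $g$. Hoeffding's decomposition gives
$$U(\rho)\equiv\frac1{n(n-1)}\sum_{i\ne j}K_\rho(X_iX_j)=S(\rho)+2Y(\rho)+V(\rho),$$
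where $S(\rho)=\langle f,K_\rho f\rangle$, $Y(\rho)=(P_n-P)K_\rho f$, and $V$ is a degenerate $U$-statistic with $V(0)=0$. With $\nu=1-n^{-1}$, we have $\|\hat f\|^2=v/n+\nu U(\rho^2)$ and $Q=\|\hat f\|^2-2U(\rho)$. Hence
$$L-D=2\{Y(\rho^2)-Y(\rho)\}+\nu V(\rho^2)-2n^{-1}Y(\rho^2),\tag{A.2}$$
$$Q+F-D=L-D-2Y(\rho)-2V(\rho).\tag{A.3}$$

We use four published results.

(a) *Hypercontractivity* [3]. We have $\|K_{\sqrt\rho}\,g\|\le\|g\|_{1+\rho}$. If $g$ has degree at most $k$, then $\|g\|_4\le3^{k/2}\|g\|$.

(b) *Móricz's inequality* [11, Theorem 1]. If $u_k\ge0$ and $E(\xi_i+\dots+\xi_j)^4\le(u_i+\dots+u_j)^2$ for all $i\le j$, then $E\max_j(\xi_1+\dots+\xi_j)^4\le C(\sum u_k)^2$.

(c) *Hall's central limit theorem* [7, Theorem 1]. Let $H=H_n$ be a symmetric degenerate kernel, and put $\Gamma(x,y)=EH(X_1,x)H(X_1,y)$. If $(E\Gamma^2+n^{-1}EH^4)/(EH^2)^2\to0$, with moments evaluated at $(X_1,X_2)$, then $\sum_{i<j}H(X_i,X_j)$ is asymptotically normal with mean zero and variance $\frac12n^2EH^2$.

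(d) *Uniqueness of extrema* [9, Lemma 2.6]. A continuous Gaussian process on $[0,\infty)$, whose increments all have positive variance, almost surely attains its infimum at no more than one point.

### Two Lemmas

Write $\operatorname{osc}$ for supremum minus infimum.

**LEMMA A.1.** *Let $0\le\rho_0\le\rho_1\le1$ and $v_1=v(\rho_1)$. With oscillations taken over $[\rho_0,\rho_1]$,*
$$E(\operatorname{osc}V)^2\le CFv_1n^{-2}\min\{1,m(\rho_1-\rho_0)\}^2,\tag{A.4}$$
$$E(\operatorname{osc}Y)^4\le CB(\rho_0)^2\{Fv_1n^{-2}+F^{1/2}v_1^{3/2}n^{-3}\}.\tag{A.5}$$

*Proof.* The derivative $V'$ is the degenerate part of the $U$-statistic with kernel $\partial_\rho K_\rho(xy)$. Since $f*f\le F$, we have $EV'(\rho)^2\le4Fn^{-2}\|\partial_\rho K_\rho\|^2$. Differentiating $\langle K_\rho,K_\sigma\rangle=(1+\rho\sigma)^m$ in both variables gives
$$\|\partial_\rho K_\rho\|^2=(m+m^2\rho^2)(1+\rho^2)^{m-2}\le m^2v(\rho).$$
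The norm is at most $Cm^{1/2}$ for $\rho\le m^{-1/2}$, and at most $2(v^{1/2})'$ for larger $\rho$. Therefore
$$\int_0^{\rho_1}\|\partial_\rho K_\rho\|\,d\rho\le Cv_1^{1/2}.\tag{A.6}$$
Now (A.4) follows from $\operatorname{osc}V\le\int|V'|$ and Minkowski's inequality.

For (A.5) we may suppose $\rho_0<\rho_1$. We express a difference of two biases as a smoothed bias, a device related to the double smoothing of Goldenshluger and Lepski [5]. For $\rho\in[\rho_0,\rho_1]$, put $s=\rho/\rho_1\in[\rho_0,1]$. Then
$$K_\rho f-K_{\rho_1}f=K_{\rho_1}b_s=\sum_{k\ge1}\phi_kK_{\rho_1}\Pi_kb_{\rho_0},\qquad\phi_k=\frac{1-s^k}{1-\rho_0^k}\in[0,1].$$
The $\phi_k$ are proportional to $\sum_{i<k}s^i/\sum_{i<k}\rho_0^i$, and so are nondecreasing. Put $\xi_k=(P_n-P)K_{\rho_1}\Pi_kb_{\rho_0}$. Summation by parts gives
$$|Y(\rho)-Y(\rho_1)|\le\max_j\Bigl|\sum_{k\ge j}\xi_k\Bigr|.$$

Let $h=\sum_{k=i}^j\Pi_kb_{\rho_0}$ and $g=K_{\rho_1}h$. Then $\|g\|\le\|h\|$ and $\|g\|_\infty\le v_1^{1/2}\|h\|$, whence
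$$Pg^2\le\|f\|\,\|g\|\,\|g\|_\infty\le(Fv_1)^{1/2}\|h\|^2.$$
Consequently
$$E(\xi_i+\dots+\xi_j)^4\le\frac{3(Pg^2)^2}{n^2}+\frac{4\|g\|_\infty^2Pg^2}{n^3}\le4\|h\|^4\Bigl(\frac{Fv_1}{n^2}+\frac{F^{1/2}v_1^{3/2}}{n^3}\Bigr).$$
Since $\|h\|^2=\sum_{k=i}^j\|\Pi_kb_{\rho_0}\|^2$, result (b) yields (A.5). ∎

**LEMMA A.2.** *Put $y=\min\{1,m(1-\rho)\}$. For every distribution on the cube,*
$$(1-\rho)^2\chi^2\le B(\rho)\le y^2\chi^2,\tag{A.7}$$
$$B(\rho)\ge cy^2F\quad\text{if }F\ge2^{m/2},\tag{A.8}$$
$$B(\rho)\ge cy^2\chi^2/\log^2(2/q).\tag{A.9}$$

*Proof.* Formula (A.7) holds because $1-\rho\le1-\rho^k\le y$ for $1\le k\le m$. Hölder's inequality gives $\int f^{1+\rho}\le F^\rho$. So by (a), if $F\ge2^{m/2}$,
$$S(\rho)\le F^{2\rho/(1+\rho)}\le F\,2^{-m(1-\rho)/4}.$$
Thus $(FB)^{1/2}\ge-\langle f,b_\rho\rangle=F-S(\rho)\ge cFy$. This proves (A.8), and (A.9) in this case. If $F<2^{m/2}$ then $m<2\log_2(1/q)$, and (A.9) follows from (A.7). ∎

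### Proof of Theorem 2.2

*Part (i): Uniform approximation.* Define $T$ by $2^mT=-F-2Y(\rho_*)$, and put $\mathcal E=|L-D|+|Q-D-2^mT|$. Fix $r\ge\max(D_*,F/n)$ and let $N_r=nr/F\ge1$. Let $[\rho_0,\rho_1]$ be the convex hull of $\{D\le r\}$. By (A.1),
$$B(\rho_0^2)\le\min(4r,F),\qquad v_1\le2nr.$$

If $D(\rho)\le r$, then $\rho$, $\rho^2$ and $\rho_*$ all lie in $[\rho_0^2,\rho_1]$. Also $|Y(\rho^2)|\le\|K_{\rho^2}f\|_\infty\le(Fv_1)^{1/2}$. Hence (A.2) and (A.3) give
$$\sup_{D\le r}\mathcal E\le C\Bigl(\operatorname*{osc}_{[\rho_0^2,\rho_1]}Y+\operatorname*{osc}_{[0,\rho_1]}V+rN_r^{-1/2}\Bigr).$$
By (A.4), the second oscillation has mean square at most $Cr^2/N_r$. In (A.5), use $B^2\le16r^2$ for the first term and $B^2\le4rF$ for the second. The first oscillation then has fourth moment at most $Cr^4(N_r^{-1}+N_r^{-3/2})$. Therefore, for $0<\varepsilon\le1$,
$$P\Bigl(\sup_{D\le r}\mathcal E\ge\varepsilon r\Bigr)\le\frac{CF}{\varepsilon^4nr}.\tag{A.10}$$
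Inequality (2.1) is trivial if $N<1$. Otherwise, replace $\varepsilon$ by $\varepsilon/2$ in (A.10) and sum over $r=2^jD_*$, $j\ge1$.

If $r\ge4D_*$ and $r/2<D(\hat\rho)\le r$, then $Q(\hat\rho)\le Q(\rho_*)$ forces $\sup_{D\le r}\mathcal E\ge r/8$. So the same summation shows that, along any sequence,
$$D(\hat\rho)=O_p(D_*+F/n).\tag{A.11}$$

*Part (ii): Lower bound for $N$.* Write $\Lambda=\log\lambda\ge1$. By (A.1), $N+1\ge\min_\rho(nB+v)/F$. Also
$$v\ge2^m(1-\theta)^{2m}\ge2^m4^{-m(1-\rho)}.$$
Each $\rho$ falls under one of four cases.

1. If $m(1-\rho)\le1$, then $v/F\ge1/(4q)$.
2. If $1-\rho\ge1/(10\Lambda)$, then $nB/F\ge\lambda/(100\Lambda^2)$ by (A.7).
3. If $v/F\ge\lambda$, the required bound is immediate.
4. Otherwise $y=1$, $m>10\Lambda$ and $F>v/\lambda\ge2^{0.8m}e^{-m/10}\ge2^{m/2}$. Then $nB/F\ge cn\ge c\lambda$ by (A.8).

This proves (2.2).

### Proof of Theorem 3.1

By passing to subsequences we may treat three ranges of $q$ separately.

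*Case A: $q<\Lambda^4/\lambda$.* Here (2.2) gives $N\ge c\lambda/\Lambda^4$ for large $\lambda$. By (2.1), $D(\hat\rho)/D_*=1+O_p(N^{-1/4})$, as required.

*Localisation for the remaining cases.* Suppose $q\ge\Lambda^4/\lambda$. Let $\tilde f$ be $2^m$ times the vector of cell frequencies, and let tildes mark quantities computed from $\tilde f$. Put
$$D_1=D(1)=E\|\tilde f-f\|^2=2^m(1-q)/n,\qquad\tau=D_1/\chi^2\le(q\lambda)^{-1}\le\Lambda^{-4}.$$
Since $\tau\to0$, both $\tilde\chi/\chi$ and $\tilde q/q$ tend to 1 in probability. Apply (A.9) to $f$ and to $\tilde f$. With probability tending to one,
$$\min\{B(\rho),\tilde B(\rho)\}\ge c\Lambda^{-2}y^2\chi^2\quad\text{for all }\rho.\tag{A.12}$$

Let $A_k=\{\binom mk-\tilde W_k\}/(n-1)\ge0$. Direct calculation gives $U(\rho)=\sum\rho^k(\tilde W_k-A_k)$ and $D=B+\sum\rho^{2k}EA_k$. In particular $\sum EA_k=D_1$, and
$$Q(\rho)-Q(1)=\tilde B(\rho)-2\sum_k(1-\rho^k)A_k,\tag{A.13}$$
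$$B+(1-2y)D_1\le D\le B+D_1.\tag{A.14}$$
Since $Q(\hat\rho)\le Q(1)$ and $D_*\le D_1$, it follows from (A.12)–(A.14) that
$$y(\hat\rho)=O_p(\tau\Lambda^2),\qquad y(\rho_*)=O(\tau\Lambda^2),\qquad D_*=D_1\{1+O(\tau\Lambda^2)\}.\tag{A.15}$$

*Case B: $q\ge\lambda^{-1/2}$.* By (A.7), (A.14) and (A.15), $D(\hat\rho)/D_*=1+O_p(\tau\Lambda^4)$. This suffices, since $\tau\le\lambda^{-1/2}$. We record also that in this case
$$\|\hat f(\hat\rho)-\tilde f\|^2=\tilde B(\hat\rho)=O_p(\tau\Lambda^4D_1)=o_p(D_1).\tag{A.16}$$

*Case C: $\Lambda^4/\lambda\le q<\lambda^{-1/2}$.* Put $y_0=M\tau\Lambda^2\to0$ and $\rho_0=1-y_0/m$. For large fixed $M$, both $\hat\rho$ and $\rho_*$ lie in $[\rho_0,1]$ with probability as near to one as we please. On that event, (A.2) and (A.3) bound $D(\hat\rho)-D_*$ by $C(\operatorname{osc}Y+\operatorname{osc}V)$, the oscillations being over $[\rho_0^2,1]$.

Apply Lemma A.1 with $v_1=2^m\le2nD_1$ and $B(\rho_0^2)\le4y_0^2\chi^2$. The ratio of the second term in (A.5) to the first is $q^{-1/2}/n\le1$. Hence
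$$\operatorname{osc}Y=O_p(y_0\chi q^{1/4}D_1^{1/2})=O_p(\Lambda^2\tau^{1/2}q^{1/4}D_1),\qquad\operatorname{osc}V=O_p(\Lambda^2\tau q^{1/2}D_1).$$
The first bound is the larger. Since $\tau q\le\lambda^{-1}$ and $\tau^{1/4}\le\Lambda^{-1}$, it is $O_p(\Lambda\lambda^{-1/4}D_1)$. Finally, $D_1\sim D_*$ by (A.15).

### Proof of Theorem 3.2

*Part (i): A risk function with two wells.* Let $n=2^m$, $w=m^{-2}n^{-1/2}$ and $\mathbf1=(1,\dots,1)$. For $0\le\sigma\le1$, take
$$f(x)=(1-w)(1+\sigma x_1\cdots x_m)+wnI(x=\mathbf1).$$
This distribution is exchangeable, and
$$S(\rho)=1-w^2+w^2(1+\rho)^m+\beta\rho^m,\qquad\beta=\{(1-w)\sigma+w\}^2-w^2.$$
Put $\kappa=1+\nu m^{-4}$. Choose $\sigma$ so that $2\beta=\kappa+\eta$, where $\eta\in[0,m^{-1}\log^2m]$ will be fixed below. Then $\chi^2\to\frac12$ and $\max p_i\to0$. Throughout, $m$ is large.

Write $\rho=e^{-z/m}$, $u=e^{-z}$ and
$$a(\rho)=\{(1+\rho)/2\}^m=u^{1/2}\cosh^m\{z/(2m)\}.$$
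We have $v/n=u\cosh^m(z/m)$ and $D=F-2S(\rho)+\nu S(\rho^2)+v/n$. Thus $D$ differs by a constant from
$$\Psi=uJ-2m^{-4}a(\rho),\qquad J=\kappa\{\cosh^m(z/m)-1\}+\nu\beta u-\eta,$$
extended by continuity to $\rho=0$, where $\Psi\le2/n$. For all $z$ we have $\cosh^m(z/m)-1\ge z^2/(2m)$. Uniformly for $z\le4\log m$, the two sides are asymptotically equal and $a\sim u^{1/2}$.

Let $R_1$, $R_2$, $R_3$ be the regions $z\le2\log m$, $\ 2\log m<z<4\log m$, and $z\ge4\log m$. We have $J\ge1/m$ on $R_2\cup R_3$, and also on $R_1$ if $\eta=0$. Wherever $J\ge1/m$ and $u\ge m^{-4}$,
$$\Psi\ge u/m-3m^{-4}u^{1/2}\ge\tfrac12m^{-5}.$$
This bound therefore holds on $R_2$, and on $R_1$ if $\eta=0$. If instead $\eta=m^{-1}\log^2m$, then $\Psi\le-m^{-2}$ at $z=\log m$. For every $\eta$,
$$-3m^{-6}\le\min_{R_3}\Psi\le2/n.$$

It follows that $\min_{R_1}D-\min_{R_3}D$ passes continuously from a value above $m^{-5}/3$ to a negative value as $\eta$ traverses its interval. Where it is zero, $D$ has two global minimisers. For the first assertion of the theorem, choose $\eta$ so that it equals $\Delta=m^{-4}n^{-1/4}$. Then $D\ge D_*+\Delta$ outside $R_3$, and $D_*\le\chi^2\le1$.

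*Part (ii): Selection of the wrong well.* We have
$$K_\rho f(x)=(1-w)(1+\sigma\rho^mx_1\cdots x_m)+wK_\rho(x).$$
The first term contributes $O_p(n^{-1/2})$ to $Y$, uniformly in $\rho$. So does $wK_\rho I(x\ne\mathbf1)$. Indeed $f\le2$ off $\mathbf1$, so differentiation and (A.6) give $\sup_\rho|(P_n-P)K_\rho I(x\ne\mathbf1)|=O_p(1)$.

Define $Z$ by $(P_n-P)I(x=\mathbf1)=(w/n)^{1/2}Z$. Since $P(X_1=\mathbf1)\sim w$ and $nw\to\infty$, $Z$ is asymptotically standard normal. As $K_\rho(\mathbf1)=na(\rho)$,
$$Y(\rho)=m\Delta Za(\rho)+O_p(n^{-1/2}).$$
By (A.4), $\sup|V|=O_p(n^{-1/2})$. Hence, uniformly in $\rho$,
$$Q+F-D=-2m\Delta Z\{2a(\rho)-\nu a(\rho^2)\}+O_p(n^{-1/2}).$$
The quantity in braces is at least $m^{-1}$ on $R_1$ and at most $3m^{-2}$ on $R_3$. On the event $Z\ge1$, therefore,
$$\min_{R_1}Q-\min_{R_3}Q\le\Delta-2\Delta(1-3/m)+o_p(\Delta).$$
So $\hat\rho\notin R_3$ with probability at least $P(Z\ge1)-o(1)$, which proves the theorem.

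### Proof of Theorem 3.3

*Part (i): The limiting minimiser.* The Cauchy–Schwarz inequality gives
$$E\sup_{s\le j}|G(s)|\le\sum_kj^k/\sqrt{k!}\le2e^{2j^2/3}.$$
By the Borel–Cantelli lemma, $G(s)=o(e^{s^2})$ almost surely as $s\to\infty$. Thus $\hat s$ exists, and it is unique by (d). With $Z_2,Z_3,\dots$ held fixed, $\hat s\to\infty$ as $Z_1\to\infty$. Hence its support is unbounded.

*Part (ii): Convergence of the criterion.* Let $h_k$ be $m^{-k/2}$ times the $k$th elementary symmetric polynomial. Then $\|h_k\|^2=\binom mkm^{-k}$, which is at most $1/k!$ and converges to it. Write
$$n\{U(sm^{-1/2})-1\}=\sum_{k=1}^m\zeta_ks^k,$$
where $\zeta_k$ is $n$ times the $U$-statistic with kernel $h_k(xy)$.

The mean of $\zeta_k$ is $nm^{-k/2}W_k\le m^{-k/2}n\chi^2$. Its linear part is $2n(P_n-P)g$ with $g=h_k*f$, where $\|g\|\le m^{-k/2}\chi$ and $\|g\|_\infty\le\|h_k\|\chi$. That part has variance at most $4n\chi^2F^{1/2}m^{-k/2}\|h_k\|$. The degenerate part has variance at most $4F/k!$. Since $m^k\ge k!$, we obtain $E\zeta_k^2=O(1/k!)$ uniformly in $k$. For fixed $k$, the mean and the linear part tend to zero.

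Let $h=\sum_{k=1}^dc_kh_k$, with fixed coefficients not all zero, and let $H$ be the degenerate part of $h(xy)$. Since $|h*f|\le\|h\|\chi\to0$, we have $H(x,y)=h(xy)+o(1)$ uniformly. Because $f*f\to1$ uniformly, $EH^2\to\sum c_k^2/k!$, and $EH^4=O(1)$ by (a).

Replacing $f$ by 1 in $\int h(xz)h(yz)f(z)\,dz$ changes it by at most $\|h\|_4^2\chi$. Thus $\Gamma(x,y)=(h*h)(xy)+o(1)$ uniformly. Moreover
$$\|h*h\|^2=\sum_kc_k^4\tbinom mkm^{-2k}\to0,$$
so $E\Gamma^2\to0$. By (c) and the Cramér–Wold device, the $\zeta_k$ converge jointly in distribution to $(2/k!)^{1/2}Z_k$.

The bound on $E\zeta_k^2$ controls the tail of the series. Hence $n\{U(sm^{-1/2})-1\}$ converges weakly to $\sqrt2\,G(s)$, uniformly on compact sets. In particular $n\{U(s^2/m)-1\}\to0$ in the same sense. With $\rho=sm^{-1/2}$, it follows that
$$n\{Q(\rho)-Q(0)\}=v-1+(n-1)\{U(\rho^2)-1\}-2n\{U(\rho)-1\}$$
converges weakly to $e^{s^2}-1-2\sqrt2\,G(s)$.

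*Part (iii): Convergence of the minimiser.* By (A.1) and (A.11),
$$1+m\hat\rho^2\le v(\hat\rho)\le nD(\hat\rho)+F=O_p(1).$$
So $m^{1/2}\hat\rho$ is tight, and by Parts (i) and (ii) it converges in distribution to $\hat s$. Formulae (A.1) and (A.7) give the limit of $nD(\hat\rho)$. In the same way $\rho_*\to0$, and $(1-\rho_*)^2\chi^2\le D_*\le\chi^2$ gives $nD_*\to\ell$. We note also that, in distribution,
$$n\|\hat f(\hat\rho)-1\|^2=v(\hat\rho)-1+(n-1)\{U(\hat\rho^2)-1\}\to e^{\hat s^2}-1.\tag{A.17}$$

### Proof of Theorem 2.1

*Part (i): Sufficiency.* For (I) this follows from Theorem 3.1. If also $q\to0$, then $N\to\infty$ by (2.2), and (2.1) gives the convergence in (II) and (III).

*Part (ii): Necessity of $n\chi^2\to\infty$.* If the condition fails, pass to a subsequence on which $n\chi^2\to\ell<\infty$, and $m$ either diverges or is constant. We have $\min L\le\chi^2$ and $D_*\le\chi^2$, while $L^{1/2}\ge\|\hat f-1\|-\chi$. For (II) and (III) it therefore suffices to show that $n\|\hat f(\hat\rho)-1\|^2$ exceeds any given constant with probability bounded away from zero.

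If $m\to\infty$, this follows from (A.17), and Theorem 3.3 rules out the convergence in (I).

Now let $m$ be constant. By (A.7) and (A.13),
$$(1-\hat\rho)\tilde\chi^2\le m2^{m+1}/(n-1).$$
Also, $\tilde\chi^2$ is at least the squared sample mean of the first coordinate. By the central limit theorem, for every $\eta>0$ the event
$$\{n\tilde\chi^2\ge\eta^{-1},\ \hat\rho\ge1-\eta\}$$
has probability bounded away from zero for large $n$. On it,
$$n\|\hat f(\hat\rho)-1\|^2\ge(1-\eta)^{2m}/\eta,\qquad D(\hat\rho)\ge(1-\eta)^{2m}D(1).$$
The first inequality settles (II) and (III). For (I), observe that $nD(1)\to2^m-1$ and
$$D(\rho)\le m^2(1-\rho)^2\chi^2+\rho^2D(1).$$
Taking $1-\rho$ small and fixed gives $\limsup D_*/D(1)<1$. The second inequality, with $\eta$ small, then rules out the convergence in (I).

*Part (iii): Necessity of $\max p_i\to0$ in (II).* Suppose that $\lambda\to\infty$ and that $p_0=\max p_i$ is bounded away from zero along a subsequence. Case B of the proof of Theorem 3.1 applies. By (A.15) and (A.16), the convergence in (II) would imply $L(1)/D(1)\to1$ in probability. Note that
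$$1-p_0\le1-q\le2(1-p_0).$$
Pass to a further subsequence on which $n(1-p_0)$ has a limit in $[0,\infty]$.

If the limit is zero, then with probability tending to one all observations lie in the most probable cell. In that event $L(1)/D(1)\le2n(1-p_0)\to0$.

Otherwise, let $\xi$ be the standardised binomial count of that cell. Then $L(1)/D(1)\ge p_0\xi^2/2$. The limit law of $\xi$ is normal or, up to sign, standardised Poisson, and so has unbounded support.

In neither case does $L(1)/D(1)$ converge to 1. This completes the proof.
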